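# LionMuon by Duality: A Short Proof of Convergence under Heavy-Tailed Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** `LionMuon` alternates spectral and sign steps that share one momentum buffer. Bolatov et al. (2026) bound its convergence when the gradient noise has only a $\kappa$-th moment, $1<\kappa\le2$. Their proof rests on a vector von Bahr–Esseen inequality. We give a short, self-contained proof that needs no such inequality. The algorithm requires only the first moment of the averaged noise, and a first moment can be computed against a bounded test matrix. Pythagoras' identity and Hölder's inequality then suffice. The rest is a single calculation that covers both kinds of step. We obtain the full theorem, for every period and every pair of momentum parameters, with smaller constants.

## 1 Introduction

The cost of training a large language model depends on how much an optimizer step costs and on how much progress it makes. Several current optimizers trade one against the other through the choice of a norm. They form a gradient estimate $\hat G_t$ and call a Linear Minimization Oracle (LMO):

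$$
W_{t+1}=W_t+\eta_t\,\mathrm{LMO}_{\|\cdot\|}(\hat G_t),\qquad \mathrm{LMO}_{\|\cdot\|}(G)\in\arg\min_{\|S\|\le1}\langle G,S\rangle .
$$

The entrywise maximum norm leads to the inexpensive steps of `Signum` (Bernstein et al., 2018) and `Lion` (Chen et al., 2023). The spectral norm leads to the costlier steps of `Muon` (Jordan et al., 2024). `LionMuon` (Bolatov et al., 2026) follows each spectral step with $P-1$ sign steps.

The main theorem of Bolatov et al. shows that this method converges under heavy-tailed noise. Its hard part is to show that momentum averages the noise away. With finite variance, one expands a square and the cross terms vanish. For $\kappa<2$ the square may have infinite expectation, and the usual remedy is a martingale inequality for the $\kappa$-th power of the norm. Yet the theorem concerns only first moments, so we ask:

> *Can the heavy-tailed bound be proved with just the orthogonality that settles the finite-variance case?*

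It can, if orthogonality is applied to the *direction* of the averaged noise. That direction is bounded however heavy the tails are.

**Contributions.**

- A complete proof of Theorem 1 of Bolatov et al. (Section 4.2, Appendix A). Its one lemma uses only conditional expectation and Hölder's inequality, with no truncation, no expansion of $\|X+Y\|_F^\kappa$ and no reduction to scalars.
- One estimate for both kinds of step. We treat $\hat G_t$ directly as a weighted average of past gradients, so the error of the momentum buffer need not be tracked.
- The weight-decay theorem of the same paper, in a few more lines (Appendix B).

## 2 Related work

**Normalized and LMO methods.** Cutkosky and Mehta (2020) bound the progress of a normalized step through the error of the gradient estimate, and split that error into drift, noise and initialization. Pethick et al. (2025) carry this scheme to general norms, and Bolatov et al. (2026) to two alternating norms. Our deterministic estimates are a condensed form of the same scheme. Yu et al. (2026) and Zhang and Lin (2026) give heavy-tailed guarantees for sign or spectral steps under other noise models.

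**Inequalities for the $\kappa$-th moment.** The scalar inequality is due to von Bahr and Esseen (1965). Bolatov et al. quote its vector form from Kornilov et al. (2023) and Hübler et al. (2025). He et al. (2025) instead run a recursion on the $\kappa$-th power of the momentum error. Hübler et al. (2026) invoke a martingale inequality for uniformly smooth spaces.

**First moments and duality.** The closest analysis in spirit is that of Liu and Zhou (2025, Lemma 4.3), who also bound the first moment directly. They use an online-learning regret argument. Their inequality is stronger in form, since the $\kappa$-th root stays inside the expectation, but it has constant $2\sqrt2$.

Our device comes from Banach space theory. Pairing a martingale with the conditional expectations of a norming functional is how one proves the duality of martingale type and cotype (Pisier, 1975). Neither the device nor the inequality in Lemma 1 is new. Our observation is that for a first moment the dual estimate is immediate, and that it already gives the constants of the `LionMuon` theorem.

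## 3 Algorithm

### 3.1 Notation

On $\mathbb R^{m\times n}$ let $\langle X,Y\rangle=\operatorname{tr}(X^\top Y)$, with associated norm $\|\cdot\|_F$. The dual of a norm $\|\cdot\|$ is written $\|\cdot\|_\star$. The spectral norm $\|\cdot\|_2$ is dual to the nuclear norm $\|\cdot\|_{\rm nuc}$, and the entrywise norms $\|\cdot\|_\infty$ and $\|\cdot\|_1$ are dual to each other. We use the standard comparisons

$$
\|X\|_\infty\le\|X\|_2\le\sqrt{mn}\,\|X\|_\infty,\qquad \|X\|_{\rm nuc}\le\|X\|_1. \tag{1}
$$

If $X=U\Sigma V^\top$ is a compact singular value decomposition, then $\mathrm{msign}(X):=UV^\top$, with $\mathrm{msign}(0):=0$.

### 3.2 `LionMuon`

We study the iteration analyzed by Bolatov et al., which uses the exact matrix sign at unit scale. Its parameters are a period $P\in\{1,2,\dots\}\cup\{\infty\}$, learning rates $\eta_M,\eta_L>0$, and momentum parameters $\beta_1\in[0,1)$, $\beta_2\in(0,1)$. It starts from a fixed $W_0$ and $M_{-1}=0$. Given a stochastic gradient $G_t$ at $W_t$, it sets

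$$
\hat G_t=\beta_1M_{t-1}+(1-\beta_1)G_t,\qquad W_{t+1}=W_t-\eta_tU_t,\qquad M_t=\beta_2M_{t-1}+(1-\beta_2)G_t, \tag{2}
$$

where

$$
(\eta_t,U_t)=\begin{cases}(\eta_M,\ \mathrm{msign}(\hat G_t))&\text{if }P<\infty\text{ and }P\text{ divides }t\quad(\texttt{Muon}\text{ step}),\\ (\eta_L,\ \mathrm{sign}(\hat G_t))&\text{otherwise}\quad(\texttt{Lion}\text{ step}).\end{cases}
$$

We write $g_t:=\nabla f(W_t)$, $\epsilon_t:=G_t-g_t$ and $\mathcal F_t:=\sigma(G_0,\dots,G_t)$, with $\mathcal F_{-1}$ trivial.

## 4 Convergence analysis

### 4.1 Assumptions

The hypotheses are those of Bolatov et al.

**Assumption 1 (Smoothness and lower bound).** We have $f\ge f_\star$, and for all $W,W'$,

$$
\|\nabla f(W)-\nabla f(W')\|_{\rm nuc}\le L_2\|W-W'\|_2,\qquad \|\nabla f(W)-\nabla f(W')\|_1\le L_\infty\|W-W'\|_\infty .
$$

**Assumption 2 (Heavy-tailed noise).** There are $\kappa\in(1,2]$ and $\sigma\ge0$ such that, for all $t$,

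$$
\mathbb E[\epsilon_t\mid\mathcal F_{t-1}]=0,\qquad \mathbb E[\|\epsilon_t\|_F^\kappa\mid\mathcal F_{t-1}]\le\sigma^\kappa .
$$

**Assumption 3 (Noise levels).** Every finite sum $N=\sum_sa_s\epsilon_s$ with deterministic coefficients satisfies

$$
\mathbb E\|N\|_{\rm nuc}\le\rho_{\rm nuc}\,\mathbb E\|N\|_F,\qquad \mathbb E\|N\|_1\le\rho_1\,\mathbb E\|N\|_F .
$$

### 4.2 Convergence bound

For $1<P<\infty$, put $\eta_{\max}=\max\{\eta_M,\eta_L\}$ and $\tilde\eta_{\max}=\max\{\eta_M,\sqrt{mn}\,\eta_L\}$. Both are defined to be $\eta_M$ if $P=1$, and $\eta_L$ if $P=\infty$. The period averages are

$$
\bar\eta=\frac{\eta_M+(P-1)\eta_L}{P},\qquad
\bar\rho=\frac{\eta_M\rho_{\rm nuc}+(P-1)\eta_L\rho_1}{P\bar\eta},\qquad
\bar L=\frac{\eta_M\tilde\eta_{\max}L_2+(P-1)\eta_L\eta_{\max}L_\infty}{P\bar\eta^2}. \tag{3}
$$

Stationarity during period $i$ is measured by

$$
\Gamma_i=\frac1{P\bar\eta}\Big(\eta_M\,\mathbb E\|g_{iP}\|_{\rm nuc}+\eta_L\sum_{j=1}^{P-1}\mathbb E\|g_{iP+j}\|_1\Big).
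$$

For $P=\infty$ these mean $(\bar\eta,\bar\rho,\bar L)=(\eta_L,\rho_1,L_\infty)$ and $\Gamma_i=\mathbb E\|g_i\|_1$, and the minimum below runs over $i<T$.

**Theorem 1 (Convergence of `LionMuon`; Bolatov et al., 2026).** *Suppose Assumptions 1–3 hold, and let $\Delta_0=f(W_0)-f_\star$ and $E_0=\nabla f(W_0)-M_0$. For every horizon $T\ge1$, iteration (2) satisfies*

$$
\begin{aligned}
\min_{i<T/P}\Gamma_i\le{}&\frac{\Delta_0}{\bar\eta T}+\frac{4\bar L\bar\eta}{1-\beta_2}+\frac{4\beta_1}{\beta_2}\,\bar\rho\sigma(1-\beta_2)^{\frac{\kappa-1}\kappa}\\
&+2\Big|1-\frac{\beta_1}{\beta_2}\Big|\bar\rho\sigma+\frac{2\beta_1}{\beta_2}\,\frac{\eta_{\max}\,\mathbb E\|E_0\|_1}{\bar\eta T(1-\beta_2)} .
\end{aligned}\tag{4}
$$

Since $M_0$ depends on $G_0$, the matrix $E_0$ is random. We have written the expectation that the original statement leaves implicit.

The proof in Appendix A gives slightly more. The first factor $4$ can be replaced by $5/2$, the second by $2^{2/\kappa}$, and $\mathbb E\|E_0\|_1$ by the no larger quantity $\|\mathbb EE_0\|_1=\beta_2\|\nabla f(W_0)\|_1$.

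### 4.3 Discussion

**Why the first moment is easier.** For a noise sum $N$, write $\|N\|_F=\langle Z,N\rangle$ with $\|Z\|_F\le1$. The term $\epsilon_s$ correlates with $Z$ only through the change $D_s$ in the conditional mean of $Z$ at time $s$. These changes are orthogonal, so their second moments sum to at most one. They are also bounded, so the same estimate controls every higher moment. That includes the moment conjugate to $\kappa$, which is the one Hölder's inequality asks for. Testing the $\kappa$-th moment of $N$ would require an unbounded $Z$, and this shortcut would be lost.

**What the argument replaces.** The table lists what each approach needs to control the noise, once its cited results are unfolded.

| Approach | Ingredients |
|---|---|
| Bolatov et al. (2026), through Kornilov et al. (2023, Lemmas 5–7) | Hölder continuity of the signed power function, a scalar martingale inequality, and Gaussian projections to pass to vectors |
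| He et al. (2025) | A pointwise expansion of the $\kappa$-th power of the norm, a moment recursion, and Young's inequality |
| Liu and Zhou (2025) | An auxiliary online algorithm and its regret bound; this gives $4\sqrt2$ in the third term of (4) |
| Hübler et al. (2026) | Uniform smoothness of the norm and the associated martingale inequality |
| Lemma 1 | Pythagoras' identity and Hölder's inequality |

**Why the two steps need no separate analysis.** The weights with which $\hat G_t$ averages past gradients do not depend on the schedule. The drift is at most the mean age of those gradients, times the smoothness constant, times the longest step. Alternation enters the one-step estimate only through that longest step, measured in the current norm.

## 5 Conclusion

The `LionMuon` bound follows from one identity for the search direction, the usual descent inequality, and a duality estimate for the noise. The last of these does not involve the algorithm. It can replace the von Bahr–Esseen inequality wherever only the expected Euclidean norm of a martingale is needed.

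## Appendix A. Missing proofs

### A.1 Building-block lemma

**Lemma 1 (Averaged noise).** *Under Assumption 2, for all real numbers $a_0,\dots,a_t$,*

$$
\mathbb E\Big\|\sum_{s=0}^ta_s\epsilon_s\Big\|_F\le2^{\frac2\kappa-1}\,\sigma\Big(\sum_{s=0}^t|a_s|^\kappa\Big)^{1/\kappa}.
$$

*Proof.* Call the sum $N$, and let $Z=N/\|N\|_F$, with $Z=0$ when $N=0$. Put

$$
Z_s=\mathbb E[Z\mid\mathcal F_s],\qquad D_s=Z_s-Z_{s-1},\qquad q=\tfrac{\kappa}{\kappa-1}\ge2 .
$$

Then $\|Z_s\|_F\le1$ and $\|D_s\|_F\le2$. By Pythagoras' identity,

$$
\sum_{s=0}^t\mathbb E\|D_s\|_F^q\le2^{q-2}\sum_{s=0}^t\mathbb E\|D_s\|_F^2=2^{q-2}\big(\mathbb E\|Z_t\|_F^2-\mathbb E\|Z_{-1}\|_F^2\big)\le2^{q-2}.
$$

Since $\epsilon_s$ is $\mathcal F_s$-measurable and has mean zero given $\mathcal F_{s-1}$, we have $\mathbb E\langle Z,\epsilon_s\rangle=\mathbb E\langle Z_s,\epsilon_s\rangle=\mathbb E\langle D_s,\epsilon_s\rangle$. Hölder's inequality, applied jointly to the sum and the expectation, gives

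$$
\mathbb E\|N\|_F=\sum_s\mathbb E\langle D_s,a_s\epsilon_s\rangle\le\Big(\sum_s\mathbb E\|D_s\|_F^q\Big)^{1/q}\Big(\sum_s|a_s|^\kappa\sigma^\kappa\Big)^{1/\kappa}.
$$

The first factor is at most $2^{1-2/q}=2^{2/\kappa-1}$. ∎

### A.2 Proof of Theorem 1

Fix $t$, and name the quantities that belong to step $t$:

$$
\big(\|\cdot\|,\ \|\cdot\|_\star,\ L,\ \rho,\ A\big)=\begin{cases}\big(\|\cdot\|_2,\ \|\cdot\|_{\rm nuc},\ L_2,\ \rho_{\rm nuc},\ \tilde\eta_{\max}\big)&\text{on a }\texttt{Muon}\text{ step},\\ \big(\|\cdot\|_\infty,\ \|\cdot\|_1,\ L_\infty,\ \rho_1,\ \eta_{\max}\big)&\text{on a }\texttt{Lion}\text{ step}.\end{cases}
$$

By (1), every step $s$ of the run, of either kind, satisfies $\|W_{s+1}-W_s\|\le A$. In particular each iterate is bounded, so all expectations below are finite.

**Step 1: The direction is a weighted average.** By (2), $\hat G_t=\sum_{k=0}^tw_kG_{t-k}$, where

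$$
w_0=1-\beta_1,\qquad w_k=\beta_1(1-\beta_2)\beta_2^{k-1}\quad(k\ge1).
$$

The sequence $(w_k)_{k\ge0}$ is a probability distribution with mean $\beta_1/(1-\beta_2)$ and tail $\sum_{k>t}w_k=\beta_1\beta_2^t$. Setting $g_s=g_0$ for $s<0$, we obtain

$$
\hat G_t-g_t=\sum_{k\ge0}w_k(g_{t-k}-g_t)+\sum_{k=0}^tw_k\epsilon_{t-k}-\beta_1\beta_2^t\,g_0. \tag{5}
$$

In the first sum, smoothness gives $\|g_{t-k}-g_t\|_\star\le kLA$.

With $r=\beta_1/\beta_2$, the second sum equals $(1-r)\epsilon_t+r(1-\beta_2)\sum_{k=0}^t\beta_2^k\epsilon_{t-k}$. We use $\mathbb E\|\epsilon_t\|_F\le\sigma$, Lemma 1 and $\sum_k\beta_2^{\kappa k}\le1/(1-\beta_2)$. They bound its expected Frobenius norm by $\nu\sigma$, where

$$
\nu:=|1-r|+2^{\frac2\kappa-1}\,r\,(1-\beta_2)^{\frac{\kappa-1}\kappa}.
$$

Assumption 3 and (1) now turn (5) into

$$
\mathbb E\|\hat G_t-g_t\|_\star\le\frac{\beta_1LA}{1-\beta_2}+\nu\rho\sigma+\beta_1\beta_2^t\|g_0\|_1. \tag{6}
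$$

**Step 2: One step of descent.** Since $\|U_t\|\le1$ and $\langle\hat G_t,U_t\rangle=\|\hat G_t\|_\star$,

$$
\|g_t\|_\star\le\langle\hat G_t,U_t\rangle+\|\hat G_t-g_t\|_\star\le\langle g_t,U_t\rangle+2\|\hat G_t-g_t\|_\star. \tag{7}
$$

Integrating the Lipschitz bound on $\nabla f$ along the step gives the usual inequality

$$
\langle g_t,W_t-W_{t+1}\rangle\le f(W_t)-f(W_{t+1})+\tfrac L2\|W_{t+1}-W_t\|^2. \tag{8}
$$

Here $W_t-W_{t+1}=\eta_tU_t$, whose squared norm is at most $\eta_tA$. Multiply (7) by $\eta_t$, take expectations, and insert (6) and (8). With $K:=\frac12+\frac{2\beta_1}{1-\beta_2}$, this yields

$$
\eta_t\,\mathbb E\|g_t\|_\star\le\mathbb E[f(W_t)-f(W_{t+1})]+K\,\eta_tAL+2\nu\sigma\,\eta_t\rho+2\beta_1\beta_2^t\eta_{\max}\|g_0\|_1. \tag{9}
$$

**Step 3: Telescoping sum.** Let $P<\infty$. We may assume that $P$ divides $T$: rounding $T$ up to the next multiple of $P$ keeps the index set $\{i<T/P\}$ and does not increase the right side of (4).

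Over period $i$, the left side of (9) sums to $P\bar\eta\,\Gamma_i$. By (3), the products $\eta_tAL$ sum to $P\bar\eta^2\bar L$, and the products $\eta_t\rho$ sum to $P\bar\eta\bar\rho$. Summing (9) over $t<T$ and dividing by $\bar\eta T$ therefore gives

$$
\min_i\Gamma_i\le\frac{\Delta_0}{\bar\eta T}+K\bar L\bar\eta+2\nu\bar\rho\sigma+\frac{2\beta_1\eta_{\max}\|g_0\|_1}{\bar\eta T(1-\beta_2)}. \tag{10}
$$

For $P=\infty$ all steps are `Lion` steps, and the same sum gives (10) directly.

Finally, $K\le\frac5{2(1-\beta_2)}$ and $2^{2/\kappa}\le4$. Also $E_0=g_0-(1-\beta_2)G_0$ has mean $\beta_2g_0$, so $\|g_0\|_1\le\mathbb E\|E_0\|_1/\beta_2$. Hence (10) implies (4). ∎

## Appendix B. Weight decay analysis

This appendix is not needed for Theorem 1. With weight decay $\lambda>0$, the parameter update in (2) becomes $W_{t+1}=W_t-\eta_t(U_t+\lambda W_t)$. Progress is measured by the Frank–Wolfe gap

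$$
\mathcal G(W):=\max_{\|V\|_2\le1/\lambda}\langle W-V,\nabla f(W)\rangle=\tfrac1\lambda\|\nabla f(W)\|_{\rm nuc}+\langle\nabla f(W),W\rangle .
$$

Let $C_2=\sqrt{mn}$ if $1<P<\infty$, and $C_2=1$ otherwise. Let $\bar L_{\rm wd}$ be the constant $\bar L$ of (3) with $C_2\eta_{\max}$ in place of $\tilde\eta_{\max}$. The next result is Theorem 2 of Bolatov et al., with $6$ in place of their factor $8$. As in their proof, the horizon consists of whole periods.

**Theorem 2 (Convergence with weight decay).** *Suppose Assumptions 1–3 hold, $\lambda\eta_{\max}\le1$, and $\|W_0\|_\infty\le1/\lambda$. If $P=1$, suppose also that $\|W_0\|_2\le1/\lambda$. If $P<\infty$, let $P$ divide $T$. Then $\min_{t<T}\lambda\,\mathbb E\,\mathcal G(W_t)$ is at most the right side of (4) with its second term replaced by*

$$
\frac{6\bar L_{\rm wd}\,\bar\eta}{\min\{1-\beta_2,\,1/C_2\}} .
$$

*For $P=\infty$, the gap may be taken over the larger ball $\|V\|_\infty\le1/\lambda$.*

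*Proof.* Each $\lambda W_{s+1}$ is a convex combination of $\lambda W_s$ and $-U_s$. Hence $\|\lambda W_s\|_\infty\le1$ for all $s$, and $\|\lambda W_s\|_2\le1$ if $P=1$.

Fix $t$, and let $C=C_2$ on a `Muon` step and $C=1$ on a `Lion` step. In the norm of step $t$, (1) gives $\|W_{s+1}-W_s\|\le2C\eta_s$ for every $s$. Step 1 used the parameter update only through such a bound, so (6) holds with $A=2C\eta_{\max}$.

Add $\lambda\langle g_t,W_t\rangle$ to both sides of (7), multiply by $\eta_t$, and apply (6) and (8) as before. We obtain (9) with left side

$$
\eta_t\,\mathbb E\big[\|g_t\|_\star+\lambda\langle g_t,W_t\rangle\big]\ \ge\ \eta_t\lambda\,\mathbb E\,\mathcal G(W_t),
$$

and with $K\eta_tAL$ replaced by

$$
2LC^2\eta_t^2+\frac{4\beta_1LC\eta_t\eta_{\max}}{1-\beta_2}\le\frac{6LC\eta_t\eta_{\max}}{\min\{1-\beta_2,\,1/C_2\}} .
$$

Summing as in Step 3 proves the bound. When $P=\infty$, the expression $\|g_t\|_\star+\lambda\langle g_t,W_t\rangle$ is exactly $\lambda$ times the gap over the larger ball, which gives the last claim. ∎
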